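# BREAKDOWNS OF THE TOPOLOGICAL EPSILON ALGORITHM AND A RULE OF SIGNS FOR HANKEL DETERMINANTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The topological epsilon algorithm and the Shanks transformation break down wherever a certain Hankel determinant vanishes. We ask how often this can happen when the error of a real sequence is a finite sum of geometric terms with distinct positive ratios. Order the terms by their ratios, and let $U_k$ count the pairs of terms, at most $k$ places apart, on which the functional used by the algorithm takes opposite signs. It is shown that the first $k$ columns of the table, with $k$ at most the number of terms, meet at most $U_k$ singular blocks and contain at most $4U_k$ breakdowns. Corresponding bounds hold for the entries whose extrapolation coefficients exceed a constant that depends only on the ratios. These results follow from a sharp rule of signs for the table of Hankel determinants, whose case $k=1$ is Descartes' rule. A confluent form of the rule is proved for real exponential polynomials with real exponents. For ordinary polynomials it extends Tyaglov's theorem, the former Hawaii conjecture, from order two to all orders.

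## 1. Introduction

In [12] Sidi, Ford and Smith analyze the modified minimal polynomial extrapolation (MMPE) and the topological epsilon algorithm (TEA) of Brezinski [2] on sequences whose errors are sums of geometric terms. Under suitable hypotheses they prove that, for fixed $k$, the approximation $s_{n,k}$ exists and is stable once $n$ is large enough. How large $n$ must be depends on the sizes of the terms, which are unknown in practice. This suggests a different question: *how many* entries of the table can fail, whatever those sizes are?

We study this question for the TEA, which includes the Shanks transformation, on real sequences with $N$ geometric terms and positive ratios. The denominator of $s_{n,k}$ is then a Hankel determinant of order $k$, formed from a scalar sequence

$$f(m)=\sum_{i=1}^N\alpha_i\lambda_i^m,\qquad \lambda_1>\cdots>\lambda_N>0,\quad \alpha_i\in\mathbb R\setminus\{0\}. \tag{1.1}$$

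Its continuous analogue is $W_k=\det(F^{(u+v)})_{0\le u,v<k}$, where $F$ is an exponential sum. Let $N_+$ and $N_-$ be the numbers of positive and negative $\alpha_i$. The closest earlier results known to us are the following.

(1) If the $\alpha_i$ have one sign, no determinant of order at most $N$ vanishes; compare Wynn [16]. For $k=1$, Descartes' rule bounds the number of zeros by the number of sign changes of the $\alpha_i$ [9, Part V]. For general $k$, counting the terms of the expanded determinant gives the bound $\binom Nk-1$.

(2) The $W_k$ are Wronskians of solutions of a disconjugate equation. For such Wronskians B. and M. Shapiro conjectured the bound $k(N-k)$. The case $k=2$ is proved in [10], and a weaker general bound in [11]. Summed over the first $k$ orders, even the conjectured bound is of size $k^2N$.

(3) The zeros of the $W_k$ are the blow-up times of the indefinite Toda lattice. Their total over *all* orders was studied by Kodama and Ye [8] and by Casian and Kodama [3], and the generic value $N_+N_-$ of this total belongs to that work.

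(4) If $F$ is a real polynomial, then $(F'/F)'=W_2/W_1^2$ has no more real zeros than $F$ has nonreal zeros. This is the Hawaii conjecture of Craven, Csordas and Smith [4], proved by Tyaglov [15].

Items (1), (3) and (4) turn out to be governed by a single rule. Put

$$\nu_j=\#\{i:\alpha_i\alpha_{i+j}<0\},\qquad U_k=\nu_1+\cdots+\nu_k, \tag{1.2}$$

so that $\nu_0=\nu_N=0$, $U_k<kN$, and $U_{N-1}=U_N=N_+N_-$. The rule says that the determinants of orders $1,\dots,k$ change sign at most $U_k$ times in all, provided that a sign change shared with the preceding order is not counted again.

In § 2 we describe the table of determinants. In § 3 we prove the rule, together with a lower bound, and deduce the bounds on breakdowns. In § 4 these bounds are extended to unstable entries. In § 5 we prove the confluent rule, which contains (4). In § 6 we give examples concerning sharpness. Negative and complex ratios are not treated, and the largest possible count in a single column is not determined.

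Two ideas in the proofs are borrowed. Following zeros along a smoothing flow goes back to Sturm [13]. Reading off the behavior of a determinant from its dominant exponentials is standard in soliton theory; see [7]. The new step is to find a count, involving all orders up to $k$, that is monotone along the flow.

## 2. The table of denominators

**2.1. The TEA.** Let $x_m$ be a sequence in a real vector space, of the form

$$x_m=s+\sum_{i=1}^N v_i\lambda_i^m,\qquad \lambda_1>\cdots>\lambda_N>0,\quad\lambda_i\ne1, \tag{2.1}$$

and let $Q$ be a real linear functional. The TEA forms $s_{n,j}=\sum_{u=0}^j\gamma_ux_{n+u}$, where

$$\sum_{u=0}^j\gamma_u=1,\qquad \sum_{u=0}^j\gamma_uQ(\Delta x_{m+u})=0,\quad n\le m\le n+j-1. \tag{2.2}$$

We say that it *breaks down* at $(n,j)$ if (2.2) is singular. Terms with $Q(v_i)=0$ do not enter (2.2), so we assume that there are none. Then $f(m)=Q(\Delta^2x_m)$ has the form (1.1), and $\alpha_i=(\lambda_i-1)^2Q(v_i)$ has the sign of $Q(v_i)$.

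Subtracting adjacent columns shows that the determinant of (2.2) is

$$H_j^{(n)}=\det\big(f(n+u+v)\big)_{0\le u,v<j},\qquad H_0^{(n)}=1 .$$

Let $V_I$ denote the Vandermonde determinant of the $\lambda_i$, $i\in I$. The Cauchy–Binet formula gives

$$H_j^{(n)}=\sum_{|I|=j}\omega_I,\qquad \omega_I=V_I^2\prod_{i\in I}\alpha_i\lambda_i^n . \tag{2.3}$$

When $H_j^{(n)}\neq0$, the same formula and Cramer's rule give

$$\sum_{u=0}^j\gamma_uz^u=\frac{\sum_{|I|=j}\omega_I\,p_I(z)}{\sum_{|I|=j}\omega_I},\qquad p_I(z)=\prod_{i\in I}\frac{z-\lambda_i}{1-\lambda_i}. \tag{2.4}$$

We let $n$ range over all integers, which only strengthens the upper bounds. Statements about $f$ alone do not require $\lambda_i\neq1$.

**2.2. Blocks and sign changes.** The *table* of $f$ has in column $j$ and row $m$ the entry

$$D_j(m)=\det\big(f(m+u-v)\big)_{0\le u,v<j}=(-1)^{j(j-1)/2}H_j^{(m-j+1)},$$

where $0\le j\le N$ and $m\in\mathbb Z$. Sylvester's identity reads

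$$D_j(m)^2=D_j(m-1)D_j(m+1)+D_{j-1}(m)D_{j+1}(m), \tag{2.5}$$

with $D_{-1}=D_{N+1}=0$.

By (2.3), columns $0$ and $N$ have constant nonzero sign. In every column one term of (2.3) dominates as $m\to\infty$, and one as $m\to-\infty$, locally uniformly in $\alpha=(\alpha_1,\dots,\alpha_N)$. Hence the table has finitely many zeros and sign changes. We call it *normal* if it has no zero. The $\alpha$ with normal tables form an open dense set, on which the signs of the whole table are locally constant.

We use the block theorem for the Padé table [5]: the zeros among the Toeplitz determinants of a power series form square blocks, and each finite block is completely bordered by nonzero entries, corners included. Apply it to $\sum_{m\ge0}f(m-m_0)z^m$ with $m_0$ large. Since columns $0$ and $N$ have no zeros, the zeros of our table form bordered square *blocks* within columns $1,\dots,N-1$. An isolated zero is a block of side one.

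For a normal table define

$$A_j=\{m:D_j(m)D_j(m+1)<0\},\qquad S_k=\sum_{j=1}^k|A_j\setminus A_{j-1}|. \tag{2.6}$$

Thus $S_k$ counts the sign changes in the first $k$ columns that are not inherited from the preceding column.

A second description makes sense for every table. An *edge* consists of two adjacent entries of one column. A *cell* consists of the four entries in two adjacent rows and two adjacent columns. An edge or cell is *negative* if the product of its entries is negative. Let $C_k$ be the number of negative cells within columns $0,\dots,k$, plus the number of negative edges in column $k$. Since $A_0=\emptyset$, a normal table satisfies

$$C_k=\sum_{j=1}^k|A_j\,\triangle\,A_{j-1}|+|A_k|=2S_k . \tag{2.7}$$

## 3. Breakdown analysis of TEA

Throughout, $1\le k\le N$. Write $L(g)=\sum_i\alpha_ig(\lambda_i)$, so that $f(m)=L(x^m)$. We deform $f$ by the flow

$$f_y(m)=L(x^me^{yx})=\sum_{i=1}^N\alpha_ie^{y\lambda_i}\lambda_i^m,\qquad y\in\mathbb R. \tag{3.1}$$

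This preserves the signs of the coefficients, and hence the $\nu_j$. We first determine how a block dissolves under the flow.

**LEMMA 3.1.** *Let $\mathcal B$ be a block of the table of $f$, occupying columns $p+1,\dots,p+r$, where $p<k$. Among the cells and edges counted by $C_k$ for $f_y$, let $c(y)$ be the number that have an entry in $\mathcal B$. For all sufficiently small $y<0$:*

(a) *$c(y)\ge2$;*

(b) *$2c(y)$ is at least the number of entries of $\mathcal B$ in the first $k$ columns;*

(c) *if $k>p+r$, then $c(y)\ge2\lfloor(r+1)^2/4\rfloor$.*

*Moreover, if $r=1$, then $c(y)\le2$ for all sufficiently small $y>0$.*

*Proof.* Let $\mathcal B$ occupy rows $m_1-r,\dots,m_1-1$. For $0\le a,b\le r+1$, let $E(a,b)$ be the entry of the table of $f_y$ in column $p+a$ and row $m_1-b$. Put $n_0=m_1-r-p$.

At $y=0$ we have $H_p^{(n)}\ne0$ for $n_0\le n\le n_0+r+1$. For each such $n$ there is a unique monic polynomial $\pi_n$ of degree $p$ with $L(x^{n+u}\pi_n)=0$ for $0\le u<p$. By Cramer's rule,

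$$H_{p+1}^{(n)}=H_p^{(n)}L(x^{n+p}\pi_n),\qquad H_p^{(n+1)}=(-1)^p\pi_n(0)H_p^{(n)}.$$

Now $H_{p+1}^{(n)}$ vanishes for $n_0\le n<n_0+r$, but not for $n=n_0+r$. It follows successively that $\pi_{n_0},\dots,\pi_{n_0+r}$ are one polynomial $\pi$, and that

$$L(x^{n_0+u}\pi)=0\quad(0\le u<p+r),\qquad \kappa:=L(x^{n_0+p+r}\pi)\ne0 .$$

Also, the numbers $H_p^{(n)}$, $n_0\le n\le n_0+r+1$, form a geometric progression with ratio $\rho=(-1)^p\pi(0)\neq0$.

Let $1\le a+b\le r+1$. The entry $E(a,b)$ has Hankel index $n=n_0+r+1-a-b$. Apply Lemma A.1 of the appendix to the functional $g\mapsto L(x^ng)$, with $g=e^x$, $\varepsilon=y$, and $a+b-1$ in place of $r$. Reversing the rows of the determinant in that lemma, we obtain

$$E(a,b)=D_p(m_1)\,\sigma^a\rho^{-b}\,c_{ab}\,y^{ab}\,[1+O(y)],\qquad a+b\le r+1, \tag{3.2}$$

where

$$\sigma=\frac{(-1)^p\kappa}{\rho},\qquad c_{ab}=\det\Big(\frac1{(b+u-v)!}\Big)_{0\le u,v<a}=\prod_{u=0}^{a-1}\frac{u!}{(b+u)!}>0 .$$

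The case $a=b=0$ of (3.2) is trivial.

For $0\le a,b\le r$, let $[a,b]$ be the cell with opposite entries $E(a,b)$ and $E(a+1,b+1)$. These are exactly the cells having an entry in $\mathcal B$. By (3.2),

$$[a,b]\ \text{has the sign of } y\quad\text{if } a+b\le r-1. \tag{3.3}$$

We claim next that, for small $y\ne0$,

$$\text{the cells }[0,r],\,[1,r-1],\,\dots,\,[r,0]\ \text{alternate in sign.} \tag{3.4}$$

Let $1\le a\le r$ and $b=r+1-a$. Suppose that $E(a,b+1)$ has exact order $y^{(a-1)b}$. This is true for $a=1$, since that entry lies on the border. By (2.5),

$$E(a-1,b)E(a+1,b)=E(a,b)^2-E(a,b-1)E(a,b+1).$$

The last product has exact order $y^{2ab-a-b}$, so it dominates the square, which has order $y^{2ab}$. Hence $E(a+1,b)$ has exact order $y^{a(b-1)}$, which continues the induction. Hence also the four nearest neighbors of $E(a,b)$ have a negative product. By (3.2), $E(a-1,b+1)E(a+1,b-1)>0$. Multiplying these two products shows that $[a-1,b]$ and $[a,b-1]$ have opposite signs. This proves (3.4).

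Suppose now that $r=1$. If $k\ge p+2$, the objects concerned are the four cells around the zero. The product of their signs is the sign of $E(0,0)E(0,2)E(2,0)E(2,2)$. At $y=0$ this product equals $E(0,1)^2E(2,1)^2>0$, by (2.5). Together with (3.4), this shows that exactly two of the cells are negative, for either sign of $y$.

If $r=1$ and $k=p+1$, the objects concerned are the cells $[0,0]$ and $[0,1]$ and their two edges in column $k$. There are two cases.

- If $\rho<0$, each cell has the sign opposite to that of its edge. Then $c(y)=2$ for either sign of $y$.
- If $\rho>0$, each cell has the same sign as its edge. By (3.3), $c(y)\ge2$ for $y<0$ and $c(y)\le2$ for $y>0$.

This proves (a) for $r=1$, and also the last assertion.

Finally let $r$ be arbitrary, $y<0$, and $h=\min(k-p,r+1)$. The cells $[a,b]$ with $a<h$ lie within columns $0,\dots,k$. By (3.3) and (3.4),

$$c(y)\ge\sum_{a=0}^{h-1}(r-a)+\lfloor h/2\rfloor .$$

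The right side is at least $r$, which gives (a) for $r\ge2$. With $h'=\min(h,r)$ it is at least $h'(r+1)/2$, while $\mathcal B$ has $rh'$ entries in the first $k$ columns. This gives (b). For $h=r+1$ it equals $2\lfloor(r+1)^2/4\rfloor$, which gives (c). □

The two ends of the flow are described by arrangements of lines. The *level* of a crossing of two lines is one plus the number of lines passing strictly above it.

**LEMMA 3.2.** *Suppose that no three of the lines $\ell_i(t)=t\log\lambda_i+b_i$ are concurrent. Replace $\alpha_i$ by $\alpha_ie^{Tb_i}$. If $T$ is sufficiently large and the resulting table is normal, then for each $j$ the sets $A_j$ and $A_{j-1}$ are disjoint, and $|A_j|$ is the number of crossings of level $j$ between lines $\ell_i,\ell_{i'}$ with $\alpha_i\alpha_{i'}<0$.*

*Proof.* Regard (2.3) as a function of a real variable $n=Tt$. Its terms are constant multiples of $\exp(T\sum_{i\in I}\ell_i(t))$.

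Take small neighborhoods of the abscissas of the crossings of level $j$. Outside them, the $j$th highest line exceeds the next by at least a fixed positive amount. One term therefore dominates uniformly, and $H_j^{(n)}\ne0$ for large $T$.

Near a crossing of level $j$ between $\ell_i$ and $\ell_{i'}$, let $J$ index the $j-1$ lines above it. Then

$$H_j^{(n)}=\omega_{J\cup\{i\}}\Big[1+\operatorname{sgn}(\alpha_i\alpha_{i'})\,(\lambda_{i'}/\lambda_i)^{n-n^*}+R(n)\Big].$$

Here $n^*/T$ tends to the abscissa of the crossing, and $R$ and $R'$ tend to zero uniformly on the neighborhood. If the signs agree, there is no zero. If they differ, the bracket changes sign, and at any zero its derivative is close to $-\log(\lambda_{i'}/\lambda_i)$. So there is exactly one zero, and it is simple. It is not an integer, by normality, and it contributes one element to $A_j$.

On a slightly larger neighborhood the single term $\omega_J$ dominates $H_{j-1}^{(n)}$. This element is therefore not in $A_{j-1}$. □

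We can now prove the rule of signs.

**THEOREM 3.3.** *Let $f$ be as in* (1.1). *If its table is normal, then*

$$\nu_{N-k}+\cdots+\nu_{N-1}\ \le\ S_k\ \le\ \nu_1+\cdots+\nu_k . \tag{3.5}$$

*In particular, $S_N=N_+N_-$. For any given $\lambda_i$ and signs of the $\alpha_i$, either bound is attained, for all $k$ at once, by a suitable choice of the $|\alpha_i|$. For every table, normal or not,*

$$C_k\le2U_k. \tag{3.6}$$

*Proof.* We first show that, for almost every $\alpha$, no $f_y$ has a block of side $r\ge2$. Suppose that $f$ has such a block, and use the notation of Lemma 3.1. For $n=n_0$ and $n=n_0+1$, the matrix of $H_{p+1}^{(n)}$ has rank $p$, and the coefficients of $\pi$ form a null vector. Computing its adjugate gives

$$\frac{\partial H_{p+1}^{(n)}}{\partial\alpha_i}=H_p^{(n)}\lambda_i^n\,\pi(\lambda_i)^2 .$$

Since $p\le N-3$, the polynomial $\pi$ is nonzero at two or more of the $\lambda_i$. The two gradients are therefore independent. So the $\alpha$ with such a block lie in a countable union of submanifolds of codimension two. The flow lines through them fill a set of measure zero.

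Take $\alpha$ outside this set. For $y$ in a compact interval, only finitely many entries can vanish. Each is analytic in $y$, and its zeros are simple by (3.2). Thus the table of $f_y$ is normal except on a discrete set of $y$, and $C_k$ is constant between exceptional values.

At an exceptional value all blocks have side one. No cell or edge meets two blocks, and those meeting no block keep their signs. By Lemma 3.1, each block in the first $k$ columns contributes at least two to $C_k$ just before this value, and at most two just after it. By (2.7), *$S_k$ is a nonincreasing function of $y$* on the set where the table is normal.

For $y=-T$, apply Lemma 3.2 with $b_i=-\lambda_i$. For each $t$, the number $t\log\lambda-\lambda$ is a strictly concave function of $\log\lambda$. Hence no three lines are concurrent, and the lines above the crossing of $\ell_i$ and $\ell_{i+j}$ are exactly $\ell_{i+1},\dots,\ell_{i+j-1}$. This crossing has level $j$, so $S_k=\nu_1+\cdots+\nu_k$ for large nonexceptional $T$.

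For $y=T$, take $b_i=\lambda_i$. The function is now strictly convex, and the same crossing has level $N-j$. So $S_k=\nu_{N-k}+\cdots+\nu_{N-1}$.

This proves that the bounds are attained, and that (3.5) holds for almost every $\alpha$. It then holds for every normal table, because $S_k$ is locally constant there. Finally, negative cells and edges remain negative under small changes of $\alpha$. Approximation by normal tables therefore gives (3.6). □

**THEOREM 3.4.** *Let the TEA be applied to* (2.1), *with all $Q(v_i)\ne0$. Then the first $k$ columns meet at most $U_k$ blocks, and the TEA breaks down at no more than $4U_k$ pairs $(n,j)$ with $j\le k$. If the blocks of the whole table have sides $r_1,r_2,\dots$, then*

$$\sum_\mu\Big\lfloor\frac{(r_\mu+1)^2}{4}\Big\rfloor\le N_+N_- . \tag{3.7}$$

*Proof.* Choose $y<0$ small enough for Lemma 3.1 to hold for every block meeting the first $k$ columns. No cell or edge meets two blocks. By (3.6), applied to $f_y$, the numbers $c(y)$ of these blocks have sum at most $2U_k$. The three assertions now follow from parts (a), (b) and (c) of the lemma, the last with $k=N$. □

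Three consequences deserve mention.

(1) The bounds depend only on the order in which the signs of the $Q(v_i)$ occur. For every functional, the first $k$ columns meet fewer than $kN$ blocks, and the whole table has at most $N^2/4$.

(2) There is a bound independent of $N$. Each pair counted by $\nu_j$ straddles one of the $\nu_1$ sign changes. Hence $\nu_j\le j\nu_1$ and $U_k\le\nu_1k(k+1)/2$.

This extends to infinite sums and continuous spectra. Suppose that $Q(\Delta^2x_m)=\int\lambda^m\,d\mu$ for $m\ge0$, where $\mu$ is a finite real measure on some $(0,R]$, with infinite support. Suppose also that $(0,R]$ splits into $\nu+1$ intervals, on each of which $\mu$ has one sign. *Then the TEA breaks down at no more than $2\nu k(k+1)$ pairs $(n,j)$ with $n\ge0$ and $j\le k$.* Indeed, on each interval where the support is infinite, replace $\mu$ by a Gaussian quadrature rule of high order. This reproduces any finite set of the determinants exactly, by a sum (1.1) with $N\geq k$ and $\nu_1\le\nu$.

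(3) The Hankel structure is essential. The denominators of the MMPE are formed from unrelated exponential sums, and their continuous analogues are general Wronskians. By [10, Theorem 2] these can have $(N^3-N)/6$ simple real zeros in all, no two orders sharing a zero.

## 4. Stability of TEA

An exact breakdown is removed by an arbitrarily small change of the data, but the large coefficients near it are not. As in [12], we measure stability by

$$\Gamma_{n,j}=\sum_{u=0}^j|\gamma_u|,$$

and we put $\Gamma_{n,j}=\infty$ at a breakdown. The pair $(n,j)$ is identified with the entry in column $j$ and row $n+j-1$.

**THEOREM 4.1.** *Let the $\lambda_i$ be as in* (2.1). *There is a constant $M$, depending only on $\lambda_1,\dots,\lambda_N$, with the following property. For all $v_i$ and $Q$ with $Q(v_i)\neq0$, and all $k\le N$, the set*

$$\{(n,j):1\le j\le k,\ \Gamma_{n,j}>M\} \tag{4.1}$$

*has at most $4U_k$ elements and can be covered by at most $U_k$ squares of side less than $N$.*

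*Proof.* Suppose that the assertion fails for each $M=l=1,2,\dots$, with coefficients $\alpha^{(l)}$. We pass to subsequences freely, so $k$ and the signs may be taken fixed. Let $X_l$ be the set (4.1) if it has at most $4U_k$ elements, and otherwise a subset with $4U_k+1$ elements. Then $X_l$ itself violates the conclusion. By (2.4), at the points of $X_l$,

$$\Big|\sum_I\omega_I\Big|\le \frac Kl\sum_I|\omega_I|, \tag{4.2}$$

where $K$ depends only on the $\lambda_i$.

We may assume that the $X_l$ have the same size, and that their points are enumerated so that each stays in a fixed column. We may also assume that the difference between the rows of any two points is either constant or tends to infinity in modulus. This divides the points into *groups*, with constant differences inside each group.

Fix a group, and let $m_l$ be the row of one of its points. Replacing $\alpha_i^{(l)}$ by $\beta_i=\alpha_i^{(l)}\lambda_i^{m_l}$ translates the table, so that the positions in this group no longer depend on $l$. We may assume that all $|\beta_i/\beta_{i'}|$ converge in $[0,\infty]$. The indices then fall into classes of comparable $|\beta_i|$, which we order from largest to smallest.

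Let $G$ be a class and $P$ the union of the earlier classes. Put $B_l=|\beta_{i_0}|$ for a fixed $i_0\in G$, and define

$$\hat f(m)=\sum_{i\in G}\hat\alpha_i\lambda_i^m,\qquad \hat\alpha_i=\Big(\lim_{l\to\infty}\frac{\beta_i}{B_l}\Big)\prod_{i'\in P}(\lambda_i-\lambda_{i'})^2\ne0 .$$

For $0\le a\le|G|$, the dominant terms of (2.3) in column $|P|+a$ are those with $P\subset I\subset P\cup G$. Indicating the flow by the argument $y$, we obtain, for fixed $n$ and $y$,

$$\frac{H_{|P|+a}^{(n)}(y)}{B_l^a\,V_P^2\prod_{i\in P}\beta_i}\ \longrightarrow\ \Big(\prod_{i\in P}\lambda_i^ne^{y\lambda_i}\Big)\hat H_a^{(n)}(y), \tag{4.3}$$

where $\hat H$ belongs to $\hat f$. With the same normalization, $\sum_I|\omega_I|$ stays bounded.

Place the table of $\hat f$ inside the large table by shifting both its columns and its rows by $|P|$. By (4.2) and (4.3), each point of the group is a zero of one of these small tables. It therefore lies in a block of that table, of side less than $N$. Do this for every group, and consider the finitely many blocks so obtained.

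Fix $y<0$ small enough for Lemma 3.1 to apply to all these blocks, with $\min(k-|P|,|G|)$ in place of $k$. The factors relating the small and large tables have signs that depend only on the column. So, for large $l$, every negative cell or edge supplied by the lemma is counted by $C_k$ for the coefficients $\alpha_i^{(l)}e^{y\lambda_i}$.

No cell or edge is supplied twice. Within one small table this follows from the block theorem. Different classes of one group use different pairs of adjacent columns, and different groups are far apart. By (3.6) and parts (a) and (b) of Lemma 3.1, there are at most $U_k$ blocks, with at most $4U_k$ entries in the first $k$ columns. They cover $X_l$, which is a contradiction. □

*Note.* For the sequences (2.1), this complements the asymptotic stability theorem of [12]. The threshold and the number of exceptions are both uniform in the starting vector and the functional. The proof gives no explicit value of $M$.

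## 5. Zeros of the confluent determinants

Let

$$F(t)=\sum_iP_i(t)e^{a_it},\qquad a_1>a_2>\cdots, \tag{5.1}$$

be a finite sum with real $a_i$ and nonzero real polynomials $P_i$ of degrees $d_i$. Put $N=\sum_i(d_i+1)$. We attach to $F$ a sequence of $N$ signs: in turn, each $P_i$ contributes $d_i+1$ alternating signs, beginning with the sign of its leading coefficient. The numbers $\nu_j$ and $U_k$ are defined from this sequence as in (1.2).

We can write $F(t)=L(e^{tx})$, where $L$ combines values and derivatives at the $a_i$. Replace the derivatives at $a_i$ by divided differences on $a_i,a_i+\delta,\dots,a_i+d_i\delta$. For small $\delta>0$ the highest difference determines the signs of the coefficients. Hence $F$ is a limit of sums of $N$ pure exponentials having exactly the attached signs. The convergence is locally uniform, together with all derivatives.

Put $W_j=\det(F^{(u+v)})_{0\le u,v<j}$. Then $W_0=1$, and $W_N$ never vanishes, being the Wronskian of a fundamental system. A *run* at a real point $t_0$ is a maximal string

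$$W_{p+1}(t_0)=\cdots=W_{p+r}(t_0)=0 .$$

For $p<k$ its *weight* is

$$e(r+1-e),\qquad e=\big\lceil\tfrac12\min(r,k-p)\big\rceil. \tag{5.2}$$

**THEOREM 5.1.** *Let $F$ be as in* (5.1), *and let $1\le k\le N$. In a run, $W_{p+a}$ has a zero of multiplicity $a(r+1-a)$. The weights of all real runs with $p<k$ have sum at most $U_k$. In particular, if the real zeros of each of $W_1,\dots,W_k$ are simple, their total number is at most $U_k$.*

*Proof.* Consider a run at $t_0$, and put $\mathcal L(g)=L(e^{t_0x}g)$. Let $\pi$ be the monic polynomial of degree $p$ with $\mathcal L(x^u\pi)=0$ for $0\le u<p$. There is a least $r'\geq0$ with $\mathcal L(x^{p+r'}\pi)\ne0$, since otherwise $W_N(t_0)=0$. Lemma A.1 with $g=e^x$ shows that $W_{p+a}$ vanishes at $t_0$ to exact order $a(r'+1-a)$, for $0\le a\le r'+1$. Hence $r'=r$, and the first assertion follows.

Now take any finite set of runs with $p<k$, and put

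$$F_\varepsilon(t)=L\big(e^{tx-\varepsilon^2x^2/2}\big).$$

This function has the same attached signs as $F$. At $t=t_0+\varepsilon\tau$, apply Lemma A.1 with $g(x)=e^{\tau x-x^2/2}$. The coefficients are $g_u=He_u(\tau)/u!$, where the $He_u$ are the Hermite polynomials, and $dg_u/d\tau=g_{u-1}$. After rescaling, $W_{p+a}$ for $F_\varepsilon$ therefore converges, locally uniformly in $\tau$, to the Wronskian of $He_{r+1-a},\dots,He_r$.

We use the theorem of Karlin and Szegő [6, Theorems 1 and 2]: the Wronskian of $a$ consecutive orthogonal polynomials, beginning with degree $d$, has no real zero if $a$ is even, and exactly $d$ real zeros, all simple, if $a$ is odd.

Fix a small $\varepsilon>0$. For each odd $a\le\min(r,k-p)$ we obtain $r+1-a$ disjoint closed intervals near $t_0$ with the following property, where $j=p+a$:

$$W_j\text{ has opposite signs at the two ends, and }W_{j-1}\text{ has no zero in the interval.} \tag{5.3}$$

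Summing $r+1-a$ over these $a$ gives the weight (5.2). Intervals belonging to the same $j$ are disjoint, even when they come from different runs.

Property (5.3) survives the replacement of $F_\varepsilon$ by a nearby sum $\tilde F$ of pure exponentials with the attached signs. Put $f(m)=\tilde F(mh)$ with $h>0$. Since $H_j^{(n)}=\det(\Delta^{u+v}f(n))$, we have

$$h^{-j(j-1)}H_j^{(n)}-W_j(nh)\to0\quad\text{as }h\to0,$$

uniformly for bounded $nh$, where $W_j$ now belongs to $\tilde F$. Take $h$ small, and perturb the coefficients slightly to make the table normal. Each interval then yields its own element of $A_j\setminus A_{j-1}$. By Theorem 3.3 there are at most $U_k$ intervals. □

**COROLLARY 5.2.** *Let $F$ be a real polynomial of degree $d\ge1$, and let $1\le k\le d+1$. The weights of the real runs with $p<k$ have sum at most*

$$\lceil k/2\rceil\,\big(d+1-\lceil k/2\rceil\big).$$

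*Equality holds for $F=t^d$ and for $F=He_d$.*

*Proof.* The attached signs alternate. Thus $\nu_j=d+1-j$ for odd $j$, and $\nu_j=0$ for even $j$. For $t^d$ there is a run at the origin with $p=0$ and $r=d$, which has the stated weight. For $He_d$ equality follows from the theorem of Karlin and Szegő. □

*Note.* Take $k=2$. A real zero of $F$ of multiplicity $r$ has weight $r$. So does a real zero of $W_2$ of multiplicity $r$ at which $F\ne0$. Hence $F$ and $(F'/F)'$ together have at most $d$ real zeros, counted with multiplicity. This is Tyaglov's theorem [15].

## 6. Examples

Replacing $f(m)$ by $f(m-m_0)$ moves any finite part of a table into the range $n\ge0$. All of the following therefore occur for the TEA.

*Example* 1. Inherited sign changes must be discounted. Let

$$f(m)=8(4/5)^m-18(2/5)^m+9(1/5)^m,$$

so that $U_1=U_2=2$. Part of the table is shown below.

| $m$ | $5^mD_1(m)$ | $25^mD_2(m)$ |
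|---|---|---|
| $-1$ | $2$ | $9$ |
| $0$ | $-1$ | $-9$ |
| $1$ | $5$ | $90$ |

Each column is a sum of three exponentials, so there are no further sign changes. There are four in all, but $A_1=A_2$ and $S_2=2$.

*Example* 2. Let

$$f(m)=9^{-m}(2^m-\tfrac14)(2^m-1)(2^m-4).$$

The signs are $+,-,+,-$, so $U_1=U_2=3$ and $U_3=4$. Column 1 has isolated zeros at $m=-2,0,2$. The sequence $9^m2^{-3m/2}f(m)$ is odd. Hence $D_3(0)$ equals a skew-symmetric determinant of order three, and vanishes. By (3.7), these four are the only breakdowns in the table.

*Example* 3. Let $f(m)$ be the divided difference of $x^m$ at $\lambda_1,\dots,\lambda_N$. The signs alternate, and $f(0)=\cdots=f(N-2)=0$. There is a block of side $N-1$, and (3.7) is an equality. The table contains $(N-1)^2$ breakdowns, while $4U_N=4\lfloor N^2/4\rfloor$. So the factor $4$ in Theorems 3.4 and 4.1 cannot be replaced by a smaller absolute constant.

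*Example* 4. The number $U_k$ of squares in Theorem 4.1 is needed for every pattern of signs. Let $\lambda_i=q^i$ with $0<q<1$. Choose a strictly convex, decreasing sequence $e_1,\dots,e_N$ for which the numbers

$$t_{ij}=(e_i-e_{i+j})/j$$

are distinct positive integers. A generic rational choice, with denominators cleared, will do. Put $|\alpha_i|=q^{Te_i}$, where $T$ is a large integer.

At $n=Tt_{ij}-j+1$ the dominant terms of (2.3) belong to $I=\{i,\dots,i+j-1\}$ and $I'=\{i+1,\dots,i+j\}$. They satisfy

$$|\omega_{I'}/\omega_I|=q^{\,j(n+j-1-Tt_{ij})}=1 .$$

If $\alpha_i\alpha_{i+j}<0$, they cancel exactly. After division by $\omega_I$, the denominator of (2.4) tends to zero as $T\to\infty$, while the numerator tends to $p_I-p_{I'}\ne0$. So $\Gamma_{n,j}\to\infty$ at $U_k$ entries of the first $k$ columns, and these entries move arbitrarily far apart.

*Example* 5. The rule cannot be split into rules for single columns. Lemma 3.2 applies to any arrangement of lines in general position. By averaging, some choice of signs gives opposite signs to at least half of the crossings of level $k$. Tóth [14] constructs, for $N\ge2k$, sets of $N$ points with $Ne^{\Omega(\sqrt{\log k})}$ $k$-sets. By duality, column $k$ alone can have $Ne^{\Omega(\sqrt{\log k})}$ sign changes that are not inherited. The average over the first $k$ columns is nevertheless less than $N$.

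Conversely, averaging (3.5) over all signs shows that such an arrangement has at most $kN-k(k+1)/2$ crossings of level at most $k$. This is a familiar bound of the type proved by Alon and Győri [1].

## Appendix

**LEMMA A.1.** *Let $\mathcal L$ be a finite real combination of values and derivatives at real points, and put*

$$h_j[g]=\det\big(\mathcal L(x^{u+v}g)\big)_{0\le u,v<j}.$$

*Suppose that $h_p[1]\ne0$, and that for some $r\ge0$ a monic polynomial $\pi$ of degree $p$ satisfies*

$$\mathcal L(x^u\pi)=0\quad(0\le u<p+r),\qquad \mathcal L(x^{p+r}\pi)=\kappa\ne0 .$$

*Let $g(x)=\sum_ug_ux^u$ be entire, with $g_0=1$, and put $g_u=0$ for $u<0$. Then, for $0\le a\le r+1$, as $\varepsilon\to0$,*

$$h_{p+a}[g(\varepsilon x)]=h_p[1]\,\kappa^a\,\varepsilon^{a(r+1-a)}\Big[\det(g_{r-u-v})_{0\le u,v<a}+O(\varepsilon)\Big]. \tag{A.1}$$

*The estimate is uniform for $g$ in a locally bounded family.*

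*Proof.* Compute the determinant in the basis $1,x,\dots,x^{p-1},\pi,x\pi,\dots,x^{a-1}\pi$. This is a unitriangular change from the monomials. The matrix becomes

$$\begin{pmatrix}X&Y\\Y^T&Z\end{pmatrix},$$

where $\det X=h_p[1]+O(\varepsilon)$ and $X^{-1}=O(1)$.

Expand $g(\varepsilon x)$ in powers of $\varepsilon$. For $w<p$ and $u<a$ we get

$$Y_{wu}=\mathcal L\big(x^{w+u}\pi\,g(\varepsilon x)\big)=O(\varepsilon^{r+1-u}).$$

Moreover, $\mathcal L(x^w\pi^2)$ vanishes for $w<r$ and equals $\kappa$ for $w=r$. Hence

$$Z_{uv}=\varepsilon^{r-u-v}\big[\kappa g_{r-u-v}+O(\varepsilon)\big]. \tag{A.2}$$

When $u+v>r$, this follows simply from $Z_{uv}=O(1)$.

The $(u,v)$ entry of $Y^TX^{-1}Y$ is $O(\varepsilon^{2r+2-u-v})$. So the Schur complement $Z-Y^TX^{-1}Y$ also satisfies (A.2). Taking the powers of $\varepsilon$ out of its rows and columns, and multiplying its determinant by $\det X$, gives (A.1). □
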